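\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GES}{GES}
\DeclareMathOperator{\asBias}{asBias}
\DeclareMathOperator{\asMSE}{asMSE}
\newcommand{\R}{\mathbb R}
\newcommand{\mpar}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Robust Optimality\\ in Generalized Pareto Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the optimality result of Ruckdeschel and Horbenko
for shape and scale of a generalized Pareto distribution: existence, uniqueness,
form, and equivariance of the influence functions with least maximal bias (MBRE)
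and least maximal mean squared error (OMSE) on shrinking neighborhoods.
One argument covers both. A completed square shows that the minimizer of a
continuous function of six real variables supplies the Lagrange multipliers, and
the same square gives optimality and uniqueness. No multiplier theorem, separation
theorem, or weak compactness is used. The scores need only be integrable, so the
proof covers all shapes $\xi>-1$; for $\xi\le-1$ the statement fails.

\smallskip\noindent
\textbf{Keywords:} generalized Pareto distribution; influence function; shrinking neighborhood

\noindent\textbf{AMS Subject Classification:} 62F10, 62F35
\end{abstract}

\section{Introduction}

The subject of this paper is robust optimality for generalized Pareto distributions
(GPDs), the standard models for exceedances over a high threshold. In these models
a single observation has unbounded influence on the maximum likelihood estimator.
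Ruckdeschel and Horbenko \cite{RH} determine the best estimators of bounded
influence for shape and scale. Their central result, Propositions~3.2 and~3.3 of
\cite{RH}, says that the optimal influence function (IF) is unique, is a normalized
or clipped affine function of the scores, and is equivariant under changes of scale.
We prove this result from first principles.

\mpar{Literature:}
Clipped scores minimize the variance under a bound on the bias. This is Lemma~5 of
Hampel \cite{Ha68}; for several parameters see Krasker \cite{Kr}, Bickel \cite{Bi},
and Hampel et al.\ \cite[Ch.~4]{HRRS}, and for the GPD see Dupuis \cite{Du}.
Once one has constants for which the clipped scores satisfy the side conditions of
an IF, Hampel's argument verifies optimality by completing a square. The harder
part is to show that such constants exist.

In \cite{RH} this part, together with the rest of Proposition~3.2, is quoted from
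Rieder \cite{Ri}: Theorem~5.5.1 for the bias and Theorem~5.5.7 for the mean squared
error (MSE). Rieder solves convex programs in function space by means of the
Lagrange multiplier theorems of his Appendix~B; see Kohl et al.\
\cite[Sec.~3.2]{KRR} for a summary. To obtain equivariance, \cite{RH} goes through
these proofs again with a weighted norm. The identity between the minimal MSE and
the trace of the multiplier matrix, which we meet on the way, is
\cite[Thm.~1]{KRR}.

Our devices are classical. Besides Hampel's square, we replace a supremum norm by
a weighted $L_2$ norm whose weight sits on the extremal set, as Lawson did in
Chebyshev approximation (see Rice and Usow \cite{RU}). The function we minimize is,
up to sign, the Lagrange dual function, and we obtain its first order condition by
an envelope argument in the manner of Danskin \cite{Da}. As a numerical method for a
given clipping height, finding the multipliers by optimization is an option in
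\textsf{R} package \texttt{ROptEst} \cite{ROptEst}. No result from these references
is assumed in our proofs.

\mpar{Considered estimators:}
We treat the most bias-robust estimator (MBRE) and, for each radius $r>0$, the
MSE-optimal estimator (OMSE). The radius maximin estimator of \cite{RH} is the OMSE
at one particular radius, so its form and equivariance are included.

\mpar{Contribution of this article:}
We put the equation for the clipping height into the definition of the candidate
IF, in a normalization that makes sense for MBRE and OMSE alike. This equation says
exactly that a certain weight is a probability density, which gives
inequality~\eqref{key} below. That one inequality yields both the multipliers and
the optimality. Compared with the route through \cite{Ri}, there is no existence
proof in function space, no multiplier theorem, no auxiliary problem with a bias
bound, no separate argument for the MBRE, and no second pass for the weighted norm.
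The tools that remain are the intermediate value theorem, dominated convergence,
and the existence of a minimum of a continuous coercive function on $\R^6$.

\mpar{Structure of the paper:}
Section~\ref{model} sets up the model and records the two properties of the scores
that we need. Section~\ref{robust} states the results and discusses their range.
Section~\ref{concl} concludes. All proofs are in Appendix~\ref{proofs}.

\section{Model Setting}\label{model}

\subsection{Generalized Pareto Distribution}

As in \cite{RH}, the threshold is known and equal to $0$. For $\theta=(\xi,\beta)$
with shape $\xi$ and scale $\beta>0$, the distribution $F_\theta$ has density
\begin{equation}
f_\theta(x)=\beta^{-1}(1+\xi z)^{-1/\xi-1},\qquad z=x/\beta,
\end{equation}
on the interval where $z>0$ and $1+\xi z>0$. For $\xi=0$ this is read as
$\beta^{-1}e^{-z}$. The scores are $\Lambda_\theta=\partial_\theta\log f_\theta$ on
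this interval and $0$ elsewhere. At $\theta_1=(\xi,1)$, with $\tau$ for
transposition,
\begin{equation}\label{scores}
\Lambda_{\theta_1}(z)=\Big(\frac{\log(1+\xi z)}{\xi^2}
-\frac{1+\xi}{\xi}\,\frac{z}{1+\xi z},\;\;\frac{z-1}{1+\xi z}\Big)^\tau,
\end{equation}
which becomes $(z^2/2-z,\;z-1)^\tau$ for $\xi=0$. Expectations and the words
``almost surely'' (a.s.) refer to $F_\theta$, and $|\cdot|$ is the Euclidean norm.
We drop the index $\theta$ when it is fixed.

\begin{lemma}\label{scorelem}
Let $\xi>-1$ and $\beta>0$. Then $\E|\Lambda|<\infty$, and $A\Lambda-a\ne0$ a.s.\
for every nonzero pair $(A,a)\in\R^{2\times2}\times\R^2$. In particular,
$(A,a)\mapsto\E|A\Lambda-a|$ is a norm.
\end{lemma}

\mpar{Change of scale}
Put $d_\beta=\operatorname{diag}(1,\beta)$. The log-scale model has parameter
$\tilde\theta=(\xi,\log\beta)$, scores $\tilde\Lambda_{\tilde\theta}$, and
reference value $\tilde\theta_0=(\xi,0)$. Differentiating $\log f_\theta$ in the two
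parametrizations gives
\begin{equation}\label{scoreeq}
\Lambda_\theta(x)=d_\beta^{-1}\Lambda_{\theta_1}(x/\beta),\qquad
\tilde\Lambda_{\tilde\theta}(x)=\Lambda_{\theta_1}(x/\beta).
\end{equation}

\subsection{Deviations from the Ideal Model}

At sample size $n$, the gross error neighborhood of radius $r>0$ consists of the laws
\begin{equation}\label{gem}
(1-r/\sqrt n\,)\,F_\theta+(r/\sqrt n\,)\,H,
\end{equation}
where the distribution $H$ is arbitrary and may differ between observations.

\section{Robust Statistics}\label{robust}

\subsection{Influence Functions and ALEs}

Let $\Psi_2=\Psi_2(\theta)$ be the set of square integrable $\R^2$-valued functions
$\psi$ with
\begin{equation}\label{side}
\E\psi=0,\qquad \E\psi\Lambda^\tau=\mathbb I_2,
\end{equation}
where the expectations are required to exist. An \emph{asymptotically linear
estimator} (ALE) with IF $\psi\in\Psi_2$ is a sequence
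$S_n=\theta+n^{-1}\sum_i\psi(X_i)+o_P(n^{-1/2})$ under $F_\theta$.

For bounded $\psi$ and i.i.d.\ observations from \eqref{gem}, the sum
$n^{-1/2}\sum_i\psi(X_i)$ has mean $r\int\psi\,dH$ and covariance
$\E\psi\psi^\tau+O(n^{-1/2})$, uniformly in $H$. The worst case over $H$ leads to
the two criteria of \cite[(3.5)--(3.7)]{RH}, which we take as definitions:
\begin{equation}\label{risks}
\asBias(\psi)=r\GES(\psi),\qquad
\asMSE(\psi)=\E|\psi|^2+r^2\GES(\psi)^2.
\end{equation}
Here $\GES(\psi)=\sup_x|\psi(x)|$ is the gross error sensitivity; everything below
holds equally with the essential supremum. As in \cite{RH}, an ALE is optimal if its
IF is. Uniqueness means that the IF is unique a.s., hence the ALE is unique up to
$o_P(n^{-1/2})$.

\subsection{Optimally-Robust ALEs}

The next two statements contain Propositions~3.2 and~3.3 of \cite{RH}. We use the
convention $0/0=0$.

\begin{proposition}\label{opt}
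Let $\xi>-1$, $\beta>0$, and $r>0$.
\begin{itemize}
\item[(a)] \textup{(MBRE)} The criterion $\asBias$ has a unique minimizer $\bar\psi$
in $\Psi_2$. For some $A\in\R^{2\times2}$, $a\in\R^2$, and $b>0$,
\begin{equation}\label{mbre}
\bar\psi=b\,\frac{Y}{|Y|},\qquad Y=A\Lambda-a,\qquad
b=\frac{\tr A}{\E|Y|}=\max_{(C,c)\ne0}\frac{\tr C}{\E|C\Lambda-c|}.
\end{equation}
\item[(b)] \textup{(OMSE)} The criterion $\asMSE$ has a unique minimizer $\hat\psi$
in $\Psi_2$. For some $A\in\R^{2\times2}$, $a\in\R^2$, and $b>0$,
\begin{equation}\label{omse}
\hat\psi=Y\min\{1,b/|Y|\},\qquad Y=A\Lambda-a,\qquad r^2b=\E(|Y|-b)_+,
\end{equation}
and then $\asMSE(\hat\psi)=\tr A$.
\end{itemize}
Conversely, any member of $\Psi_2$ of the form \eqref{mbre} or \eqref{omse} is the
respective minimizer.
\end{proposition}

We call any such $(A,a,b)$ a triple of \emph{Lagrange multipliers}.

\mpar{Invariance}
To compare different scales, lengths are measured by $n_\beta(y)=|d_\beta^{-1}y|$.

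\begin{proposition}\label{equi}
Let $\xi>-1$, $\beta>0$, and $r>0$. The following holds for both MBRE and OMSE.
\begin{itemize}
\item[(a)] Proposition~\ref{opt} remains true if $n_\beta$ replaces $|\cdot|$ in the
criteria and in the formulas, and $\tr(d_\beta^{-2}\,\cdot\,)$ replaces $\tr(\cdot)$.
\item[(b)] The optimal IFs for the norms $n_\beta$ satisfy
$\psi_\theta(x)=d_\beta\psi_{\theta_1}(x/\beta)$. Their multipliers correspond by
\begin{equation}\label{mult}
A_\theta=d_\beta A_{\theta_1}d_\beta,\qquad a_\theta=d_\beta a_{\theta_1},\qquad
b_\theta=b_{\theta_1}.
\end{equation}
\item[(c)] The optimal IFs of the log-scale model, for the Euclidean norm, satisfy
$\eta_{\tilde\theta}(x)=\eta_{\tilde\theta_0}(x/\beta)$. Their multipliers
$\tilde A,\tilde a,\tilde b$ do not depend on the scale.
\item[(d)] The solutions in (b) and (c) correspond by
\[
\eta_{\tilde\theta}=d_\beta^{-1}\psi_\theta,\qquad
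\tilde A=d_\beta^{-1}A_\theta d_\beta^{-1},\qquad
\tilde a=d_\beta^{-1}a_\theta,\qquad \tilde b=b_\theta.
\]
\end{itemize}
\end{proposition}

\begin{remark}\label{range}
No restriction on $\xi$ is stated in \cite{RH}, but $\xi>-1$ is necessary. For
$\xi=-1$, the second coordinate of \eqref{scores} is constant, so $\Psi_2$ is empty.
For other $\xi<0$, put $s=1+\xi z$. As $s\downarrow0$, the function $|\Lambda|^pf$
is of exact order $s^{-1/\xi-1-p}$, so $\E|\Lambda|^p<\infty$ if and only if
$\xi>-1/p$. Thus for $\xi<-1$ no function of constant positive length belongs to
$\Psi_2$, and \eqref{mbre} is impossible.

The case $p=2$ shows that the finite Fisher information on which \cite{RH} relies
requires $\xi>-1/2$. For $-1<\xi\le-1/2$, our propositions still solve the
optimization problems over $\Psi_2$; we make no claim about one-step estimators there.
\end{remark}

\subsection{One Problem for Both Criteria}

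Fix $\kappa\ge0$ and put
\begin{equation}
R(\varphi)=\kappa\E|\varphi|^2+\GES(\varphi)^2.
\end{equation}
Minimizing $R$ means minimizing $\asBias$ if $\kappa=0$, and $\asMSE$ if
$\kappa=r^{-2}$. To every $Y=A\Lambda-a$ we attach a number $b_Y\ge0$ and a function
$\psi_Y$ by
\begin{equation}\label{clip}
b_Y=\E(|Y|-\kappa b_Y)_+,\qquad \psi_Y=\frac{b_Y\,Y}{\max\{|Y|,\kappa b_Y\}}.
\end{equation}
The first equation has exactly one solution, because $b\mapsto b-\E(|Y|-\kappa b)_+$
is continuous, strictly increasing, nonpositive at $0$, and nonnegative at $\E|Y|$.
Note that $|\psi_Y|\le b_Y$ everywhere.

\begin{lemma}\label{main}
Let $\xi>-1$ and $\kappa\ge0$.
\begin{itemize}
\item[(a)] The function $G(A,a)=R(\psi_Y)-2\tr A$ attains its minimum on
$\R^{2\times2}\times\R^2$, and $\psi_Y\in\Psi_2$ at every minimizer.
\item[(b)] Whenever $\psi_Y\in\Psi_2$, it is the unique minimizer of $R$ in
$\Psi_2$, and $R(\psi_Y)=\tr A$.
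\end{itemize}
\end{lemma}

\begin{remark}
The GPD enters the proof only through Lemma~\ref{scorelem}, and the dimension plays
no role. For $\kappa>0$, it suffices that $\E|A\Lambda-a|$ is a norm: for
$(A,a)\ne0$, the denominator in \eqref{clip} and the weight $u$ in the proof are
then positive everywhere. So the same proof gives Proposition~\ref{opt}(b) in every
$L_2$-differentiable model with nonsingular Fisher information.
\end{remark}

\section{Conclusion}\label{concl}

MBRE and OMSE arise from one construction, at $\kappa=0$ and $\kappa=r^{-2}$. The
clipping height is the root of a monotone scalar equation, and the side conditions
\eqref{side} are the first order conditions of an unconstrained minimum in six
variables. Equivariance then follows by substitution. This gives the optimality
result of \cite{RH} for every shape at which it holds.

\appendix
\section{Proofs}\label{proofs}

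\mpar{Proof of Lemma~\ref{scorelem}:}
By \eqref{scoreeq} we may take $\beta=1$. The scores are bounded away from the right
end of the support. At that end, $|\Lambda|f$ is $O(z^{-1-1/\xi}\log z)$ for
$\xi>0$, is $O(z^2e^{-z})$ for $\xi=0$, and is $O((1+\xi z)^{-1/\xi-2})$ for
$-1<\xi<0$. Each of these bounds is integrable there.

The second claim is trivial if $A=0$. Otherwise let $v^\tau$ be a nonzero row of
$A$. From \eqref{scores},
\[
\frac{d}{dz}\,v^\tau\Lambda(z)=\frac{v_1(z-1)+v_2(1+\xi)}{(1+\xi z)^2},
\]
which has at most one zero. By Rolle's theorem, $v^\tau\Lambda$ takes no value more
than twice on the support. Hence $A\Lambda=a$ has probability $0$. \qed

\mpar{Proof of Lemma~\ref{main}:}
For bounded $\varphi$ we have
$\E\varphi^\tau(C\Lambda-c)=\tr(C\E\Lambda\varphi^\tau)-c^\tau\E\varphi$. Therefore
\begin{equation}\label{test}
\varphi\in\Psi_2\quad\Longleftrightarrow\quad
\E\varphi^\tau(C\Lambda-c)=\tr C\quad\text{for all }(C,c).
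\end{equation}

\emph{The square.}
Let $(A,a)\ne0$. By \eqref{clip}, $b_Y\ge\E|Y|-\kappa b_Y$, so
\begin{equation}\label{lower}
b_Y\ge\E|Y|/(1+\kappa)>0.
\end{equation}
Put $w=(|Y|-\kappa b_Y)_+/b_Y$ and $u=\kappa+w=\max\{|Y|/b_Y,\kappa\}$. Then
$u\psi_Y=Y$, and $u>0$ a.s. By \eqref{clip}, $\E w=1$, and $|\psi_Y|=b_Y$ wherever
$w>0$. Hence $\GES(\psi_Y)=b_Y$, and every bounded $\varphi$ satisfies
\[
R(\varphi)\ge\kappa\E|\varphi|^2+\E w|\varphi|^2=\E u|\varphi|^2,
\]
with equality for $\varphi=\psi_Y$. Expanding $\E u|\varphi-\psi_Y|^2$ and using
$u\psi_Y=Y$, we get
\begin{equation}\label{key}
R(\psi_Y)=\E\psi_Y^\tau Y,\qquad
R(\varphi)+R(\psi_Y)-2\E\varphi^\tau Y\;\ge\;\E u|\varphi-\psi_Y|^2\;\ge\;0.
\end{equation}
For $(A,a)=0$ we have $b_Y=0$ and $\psi_Y=0$, and \eqref{key} holds with $u=0$.

\smallskip
\emph{Part (b).}
Let $\psi_Y\in\Psi_2$, so that $(A,a)\ne0$. An unbounded competitor has $R=\infty$,
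so let $\varphi\in\Psi_2$ be bounded. By \eqref{test},
$\E\varphi^\tau Y=\tr A=\E\psi_Y^\tau Y$. Thus \eqref{key} reads
\[
R(\psi_Y)=\tr A,\qquad R(\varphi)-R(\psi_Y)\ge\E u|\varphi-\psi_Y|^2.
\]
Since $u>0$ a.s., the last term is positive unless $\varphi=\psi_Y$ a.s.

\smallskip
\emph{Part (a).}
We first check continuity. If $b_{Y'}\ge b_Y$, then \eqref{clip} gives
\[
0\le b_{Y'}-b_Y\le\E(|Y'|-\kappa b_Y)_+-\E(|Y|-\kappa b_Y)_+\le\E|Y'-Y|.
\]
By symmetry, $b_Y$ is continuous in $(A,a)$. Consequently, if $(A_n,a_n)\to(A,a)$,
the functions $\psi_{Y_n}$ are uniformly bounded and converge to $\psi_Y$ a.s.
For $(A,a)\ne0$ this holds because $|Y|>0$ a.s., and for $(A,a)=0$ because
$|\psi_{Y_n}|\le b_{Y_n}\to0$. By dominated convergence,
$G=\kappa\E|\psi_Y|^2+b_Y^2-2\tr A$ is continuous. By \eqref{lower},
\[
G(A,a)\ge(1+\kappa)^{-2}(\E|Y|)^2-2\tr A.
\]
As $\E|Y|$ is a norm of $(A,a)\in\R^6$, the right side tends to infinity with
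$(A,a)$. So $G$ attains its minimum.

Let $(A,a)$ be a minimizer. Fix $Z=C\Lambda-c$ and write $\psi_t=\psi_{Y+tZ}$ for
$t\in\R$. Apply the inequality in \eqref{key} with $\varphi=\psi_t$, and then the
identity in \eqref{key} at $Y+tZ$:
\[
R(\psi_t)+R(\psi_0)\ge2\E\psi_t^\tau Y=2R(\psi_t)-2t\E\psi_t^\tau Z.
\]
That is, $R(\psi_t)-R(\psi_0)\le2t\E\psi_t^\tau Z$, and so
\[
0\le G(A+tC,\,a+tc)-G(A,a)\le2t\,(\E\psi_t^\tau Z-\tr C).
\]
Divide by $t$, and let $t\downarrow0$ and $t\uparrow0$. Since $Z$ is integrable,
dominated convergence gives $\E\psi_Y^\tau Z=\tr C$. By \eqref{test},
$\psi_Y\in\Psi_2$. \qed

\mpar{Proof of Proposition~\ref{opt}:}
(a) Take $\kappa=0$. Then $\asBias=r\sqrt R$, $b_Y=\E|Y|$, and $\psi_Y=b_YY/|Y|$.
Lemma~\ref{main} provides $(A,a)\ne0$ such that $\bar\psi=\psi_Y$ is the unique
minimizer and $b_Y^2=R(\bar\psi)=\tr A$. Hence $b=b_Y$ equals $\tr A/\E|Y|$. It is
the maximum in \eqref{mbre}, since by \eqref{test}
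\[
\tr C=\E\bar\psi^\tau(C\Lambda-c)\le b\E|C\Lambda-c|\qquad\text{for all }(C,c).
\]
Conversely, any function $bY/|Y|$ with $b>0$ and $(A,a)\ne0$ equals $\psi_{sY}$ for
$s=b/\E|Y|$. If it lies in $\Psi_2$, Lemma~\ref{main}(b) applies.

\smallskip
(b) Take $\kappa=r^{-2}$, so that $\asMSE=r^2R$. Multiplied by $\kappa$, the equation
$r^2b=\E(|Y|-b)_+$ says that $b=b_{\kappa Y}$, and then
$Y\min\{1,b/|Y|\}=\psi_{\kappa Y}$. So the functions of the form \eqref{omse} are
exactly the functions $\psi_{\kappa Y}$ with $(A,a)\ne0$. By Lemma~\ref{main}, one
of them lies in $\Psi_2$, and any that does is the unique minimizer, with
$\asMSE=r^2\tr(\kappa A)=\tr A$. \qed

\mpar{Proof of Proposition~\ref{equi}:}
We use the substitution by which \cite{RH} proves part (b); it gives part (a) as
well. Put $(T\varphi)(x)=d_\beta\varphi(x/\beta)$. If $X\sim F_\theta$, then
$X/\beta\sim F_{\theta_1}$. So \eqref{scoreeq} gives
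\[
\E_\theta T\varphi=d_\beta\E_{\theta_1}\varphi,\qquad
\E_\theta(T\varphi)\Lambda_\theta^\tau
=d_\beta\big(\E_{\theta_1}\varphi\Lambda_{\theta_1}^\tau\big)d_\beta^{-1},\qquad
n_\beta\big(T\varphi(x)\big)=|\varphi(x/\beta)|.
\]
Thus $T$ is a bijection from $\Psi_2(\theta_1)$ onto $\Psi_2(\theta)$ which turns the
Euclidean criteria into those for $n_\beta$. It therefore takes the unique minimizer
at $\theta_1$ to the unique minimizer at $\theta$. Moreover, for all $(A,a)$,
\[
T(A\Lambda_{\theta_1}-a)=(d_\beta Ad_\beta)\Lambda_\theta-d_\beta a,\qquad
\tr\big(d_\beta^{-2}\,d_\beta Ad_\beta\big)=\tr A.
\]
So $\varphi$ has the form \eqref{mbre} or \eqref{omse} at $\theta_1$ if and only if
$T\varphi$ has the corresponding form for $n_\beta$ at $\theta$, with multipliers
related by \eqref{mult}. This proves (a) and (b).

In the log-scale model, the variable $z=x/\beta$ has law $F_{\theta_1}$, and by
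\eqref{scoreeq} the scores are $\Lambda_{\theta_1}(z)$. Written in $z$, the problem
is therefore the one at $\theta_1$, whatever $\beta$ is. Hence
$\eta_{\tilde\theta}(x)=\psi_{\theta_1}(x/\beta)$, with multipliers
$A_{\theta_1},a_{\theta_1},b_{\theta_1}$. This is (c), and comparison with (b)
gives (d). \qed

\end{document}
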